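# Selective Credit Assignment with a One-State Memory: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting the updates of temporal-difference learning can destabilize it, even on-policy. Chelu, Borsa, Precup and van Hasselt (2022) showed that linear selective TD($\lambda,\omega$) converges when the weighting is coupled to the discount and the trace decay through $\omega=1-\gamma\lambda$. We give a short, self-contained proof. Under this coupling, the eligibility trace is the average feature vector of a single randomly remembered state. Mixing then becomes a property of a finite Markov chain, stability follows by completing a square, and one supermartingale gives convergence. The proof needs no key matrix and no stochastic approximation theorem. It allows undiscounted states, zero weights and non-monotone step sizes.

## 1 Introduction

In reinforcement learning, an agent may have reason to learn more from some states than from others, for instance because they are observed more reliably. Selective TD($\lambda,\omega$) (Chelu et al., 2022) allows this by applying a weighting $\omega$ to each state as it enters the eligibility trace.

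Not every weighting is safe. As an example, adapted from Sutton et al. (2016), take two states with scalar features $1$ and $2$, visited independently and uniformly. Use $\lambda=0$ and zero rewards, and update only the first state. The expected update at parameter $w$ is $\frac12(\frac32\gamma-1)w$, which points away from the solution when $\gamma>2/3$. The main theorem of Chelu et al. (2022, Proposition B.2) says that the coupling $\omega=1-\gamma\lambda$ prevents such failures and ensures convergence.

Their proof expresses the expected update through a *key matrix* containing a resolvent, and checks its signs, row sums and column sums. It then appends the trace to the state, which gives a Markov chain on a continuous space. Finally it invokes Theorem 2 of Tsitsiklis and Van Roy (1997), which rests on the general theory of Benveniste et al. (1990).

Our **first contribution** is to represent the trace exactly by a memory that holds one state. The chain to be analyzed is then finite, and its mixing is immediate.

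**Second**, we use this memory to write the quadratic form of the expected update as a sum of squares. This replaces the whole key-matrix analysis.

**Third**, we complete the proof with a direct supermartingale calculation, using the classical perturbed Lyapunov method (Kushner and Yin, 2003). The only theorems we import are the two textbook facts in Section 2.3.

## 2 Background and preliminaries

For a function of state we abbreviate its value at time $t$ by a subscript, as in $\gamma_t=\gamma(S_t)$. Norms are Euclidean. A matrix $A$, symmetric or not, is *positive definite* if $u^\top Au>0$ for all $u\ne0$.

### 2.1 Problem setup

A fixed policy acts in a Markov decision process with finite state space $\mathcal S$, generating $S_0,R_1,S_1,R_2,\dots$ from any initial distribution. Let $\mathcal F_t$ be the history up to and including $S_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Given $\mathcal F_t$, the law of $(R_{t+1},S_{t+1})$ depends only on $S_t$. The states form a Markov chain with transition matrix $P$ and stationary distribution $d$.

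We are given a discount $\gamma:\mathcal S\to[0,1]$, a trace decay $\lambda:\mathcal S\to[0,1]$ and features $x:\mathcal S\to\mathbb R^n$. The value of state $s$ is estimated by $w^\top x(s)$.

### 2.2 Selective credit assignment

**TD($\lambda,\omega$).** Starting from a fixed $w_0$ and $e_{-1}=0$, the algorithm computes

$$
e_t=\gamma_t\lambda_t e_{t-1}+\omega_t x_t,\qquad
w_{t+1}=w_t+\alpha_t e_t\big(R_{t+1}-(x_t-\gamma_{t+1}x_{t+1})^\top w_t\big).\tag{1}
$$

**Fixed point.** The intended limit is $w^*=A^{-1}b$, defined by the steady-state expectations

$$
A=\lim_{t\to\infty}\mathbb E\big[e_t(x_t-\gamma_{t+1}x_{t+1})^\top\big],\qquad
b=\lim_{t\to\infty}\mathbb E[e_tR_{t+1}].\tag{2}
$$

Unrolling $e_t$ gives the formula of Chelu et al., up to two misprints there. Their displayed fixed point has the opposite sign to the solution of their equation $Aw^*=b$. Their TD error has $\gamma_t$ where their return and fixed point have $\gamma_{t+1}$.

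### 2.3 Two textbook facts

**Doeblin's theorem** (Stroock, 2005, Chapter 2). Let $Q$ be a finite stochastic matrix, some power of which has a strictly positive column. Then $Q$ has a unique stationary distribution $\nu$, and $|Q^j(z,z')-\nu(z')|\le C\rho^j$ for all $j,z,z'$, with constants $C<\infty$ and $\rho\in(0,1)$.

**Doob's theorem** (Williams, 1991, Chapter 11). A non-negative supermartingale converges almost surely to a finite limit.

## 3 Selectivity through a one-state memory

### 3.1 Sampling the trace

When $\omega=1-\gamma\lambda$, the trace is a running average:

$$
e_t=(1-\omega_t)e_{t-1}+\omega_tx_t .
$$

For the analysis, we sample this average. Let $\xi_0,\xi_1,\dots$ be independent uniform variables on $[0,1]$, independent of the trajectory. Start with an empty memory $Y_{-1}=\varnothing$, set $x(\varnothing)=0$, and define

$$
Y_t=\begin{cases}S_t&\text{if }\xi_t<\omega_t,\\ Y_{t-1}&\text{otherwise.}\end{cases}\tag{3}
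$$

Given the whole trajectory, the mean of $x(Y_t)$ has the same recursion and initial value as $e_t$. Therefore

$$
e_t=\mathbb E[x(Y_t)\mid\mathcal F_\infty].\tag{4}
$$

In particular, the trace is bounded. Given $\mathcal F_t$ and $\xi_0,\dots,\xi_t$, the law of $(R_{t+1},Y_{t+1},S_{t+1})$ depends only on the pair $Z_t=(Y_t,S_t)$. So $Z_t$ is a *finite* Markov chain. We denote its transition matrix by $Q$.

### 3.2 Stability & convergence

We assume the following conditions:

1. $P^t(s,s')\to d(s')$ for all $s,s'$;
2. $\gamma(s_*)<1$ for some state $s_*$ with $d(s_*)>0$;
3. the features of the states with $d(s)\omega(s)>0$ span $\mathbb R^n$;
4. the rewards are bounded;
5. the step sizes $\alpha_t\ge0$ are deterministic, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

These conditions cover the original theorem. Condition 2 follows from its assumption that $\prod_k\gamma_{t+k}=0$ almost surely. Condition 3 follows from full-rank features and non-zero weights on the recurrent states. It also permits zero weights, and it is necessary for $A^{-1}$ to exist (Appendix A.1).

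Condition 1 makes explicit the mixing that the original proof uses through the theorem of Tsitsiklis and Van Roy. Appendix A.2 extends the result to periodic chains with non-increasing step sizes, and shows that it is false for periodic chains with arbitrary step sizes.

**Proposition 1** (cf. Chelu et al., 2022, Proposition B.2). *Let $\omega=1-\gamma\lambda$ and assume conditions 1–5. Then the limits (2) exist, $A$ is positive definite, and the iterates (1) converge to $w^*=A^{-1}b$ almost surely and in mean square.*

*Proof.*

**Mixing.** Choose $m\ge1$ with $P^m(s,s_*)>0$ for all $s$. Since $\omega(s_*)\ge1-\gamma(s_*)>0$, every pair $(y,s)$ satisfies

$$
Q^m\big((y,s),(s_*,s_*)\big)\ge P^m(s,s_*)\,\omega(s_*)>0 .
$$

Doeblin's theorem therefore applies to $Q$, and gives $\nu$ and $\rho$.

Stack $x_t-\gamma_{t+1}x_{t+1}$ and $R_{t+1}$ into a vector $\psi_t\in\mathbb R^{n+1}$, and put $f(y,s)=x(y)\,\mathbb E[\psi_t\mid S_t=s]^\top$. By (4) and the Markov property, for $k\ge t$,

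$$
\mathbb E_t[e_k\psi_k^\top]=\mathbb E_t[x(Y_k)\psi_k^\top]=\mathbb E_t\big[(Q^{k-t}f)(Z_t)\big]=\nu f+O(\rho^{k-t}),\tag{5}
$$

where $\nu f=\sum_z\nu(z)f(z)$. Here and below, the constants in $O(\cdot)$ are deterministic and independent of time. Thus the limits (2) exist, and $[A\;\;b]=\nu f$.

**Stability.** In this step only, start $Z_t$ from $\nu$, so that it is stationary and $S_t\sim d$. Fix $u\in\mathbb R^n$, and write

$$
v_t=u^\top x(S_t),\qquad y_t=u^\top x(Y_t),\qquad \kappa_t=\gamma_t(1-\lambda_t)\ge0 .
$$

Note that $\omega_t=(1-\gamma_t)+\kappa_t$. Shifting time in one term and then averaging over $\xi_t$ gives, for $t\ge1$,

$$
u^\top Au=\mathbb E[y_t(v_t-\gamma_{t+1}v_{t+1})]
=\mathbb E[v_t(y_t-\gamma_ty_{t-1})]
=\mathbb E[\omega_tv_t^2-\kappa_tv_ty_{t-1}].\tag{6}
$$

Likewise $\mathbb E[y_{t-1}^2]=\mathbb E[y_t^2]=\mathbb E[\omega_tv_t^2+(1-\omega_t)y_{t-1}^2]$. In other words, what enters the memory balances what leaves it:

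$$
\mathbb E[\omega_tv_t^2]=\mathbb E[\omega_ty_{t-1}^2].\tag{7}
$$

Double (6), and apply (7) to one of the two copies of $\omega_tv_t^2$:

$$
2\,u^\top Au=\mathbb E\Big[(1-\gamma_t)\big(v_t^2+y_{t-1}^2\big)+\kappa_t\,(v_t-y_{t-1})^2\Big]\ge0 .\tag{8}
$$

Suppose this is zero. Then, almost surely, $v_t=y_{t-1}$ whenever $\omega_t>0$, so by (3) the sequence $y_t$ is constant. The constant is $0$, because the chain almost surely visits $s_*$, where (8) forces $y_{t-1}=0$. Hence $v_t=0$ whenever $\omega_t>0$, and condition 3 gives $u=0$. So $A$ is positive definite.

**Convergence.** Put $\theta_t=w_t-w^*$. Then $\theta_{t+1}=\theta_t+\alpha_tg_t(\theta_t)$, where

$$
g_t(\theta)=e_t\big(R_{t+1}-(x_t-\gamma_{t+1}x_{t+1})^\top(w^*+\theta)\big)
$$

is affine in $\theta$, with bounded coefficients and steady-state mean $-A\theta$. Define the total bias still to come, and its scale, by

$$
U_t(\theta)=\sum_{k\ge t}\alpha_k\big(\mathbb E_t[g_k(\theta)]+A\theta\big),\qquad
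a_t=\sum_{j\ge0}\rho^j\alpha_{t+j}.
$$

By (5), $U_t$ is affine with coefficients $O(a_t)$. The triangle inequality in $\ell^2$ gives $\sum_ta_t^2\le(1-\rho)^{-2}\sum_t\alpha_t^2<\infty$. Since $a_t=\alpha_t+\rho a_{t+1}$, both $\alpha_t$ and $a_{t+1}$ are $O(a_t)$. The tower property gives

$$
\mathbb E_t\big[\alpha_tg_t(\theta)+U_{t+1}(\theta)\big]=U_t(\theta)-\alpha_tA\theta .\tag{9}
$$

This is an identity between affine maps, so it also holds at the $\mathcal F_t$-measurable point $\theta_t$.

Now let

$$
N_t=1+\|\theta_t\|^2,\qquad L_t=N_t+2\theta_t^\top U_t(\theta_t)=\big(1+O(a_t)\big)N_t .
$$

Because $\|\theta_{t+1}-\theta_t\|=O(a_t)\sqrt{N_t}$, we have

$$
\begin{aligned}
N_{t+1}&=N_t+2\alpha_t\theta_t^\top g_t(\theta_t)+O(a_t^2)N_t,\\
\theta_{t+1}^\top U_{t+1}(\theta_{t+1})&=\theta_t^\top U_{t+1}(\theta_t)+O(a_t^2)N_t .
\end{aligned}
$$

Add twice the second line to the first, and use (9):

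$$
\mathbb E_t[L_{t+1}]=L_t-2\alpha_t\theta_t^\top A\theta_t+O(a_t^2)N_t .
$$

Since $a_t\to0$, we have $L_t\ge N_t/2$ from some deterministic time $t_0$ on. As $A$ is positive definite, there are constants $c,C>0$ such that

$$
\mathbb E_t[L_{t+1}]\le(1+Ca_t^2)L_t-c\,\alpha_t\|\theta_t\|^2\qquad(t\ge t_0).
$$

The products $p_t=\prod_{k\ge t}(1+Ca_k^2)$ are finite and decrease to $1$. Hence

$$
M_t=p_tL_t+c\sum_{k=t_0}^{t-1}\alpha_k\|\theta_k\|^2\qquad(t\ge t_0)
$$

is a non-negative supermartingale. It is integrable because each $\theta_t$ is a bounded random variable.

By Doob's theorem, $M_t$ converges almost surely. Its second term is non-decreasing and at most $M_t$, so $\sum_k\alpha_k\|\theta_k\|^2<\infty$. Then $p_tL_t$ converges, and therefore so does $\|\theta_t\|^2$. The limit is $0$ because $\sum_k\alpha_k=\infty$. The same reasoning applied to the non-increasing sequence $\mathbb E[M_t]$ gives $\mathbb E\|\theta_t\|^2\to0$. ∎

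## 4 Discussion

The proof explains the coupling: it makes the two coefficients of the trace update the probabilities of keeping and overwriting a memory. This one observation yields both the mixing estimate (5) and the stability identity (8). We know of no earlier proof that uses the finite chain $(Y_t,S_t)$, although its ingredients have clear precedents.

Reading $\lambda$ as a continuation probability is familiar from the forward view (Sutton, 1995; Yu et al., 2018). Chelu et al. (2022, Appendix B.2) themselves interpret expected traces with binary weights as backward option models, and (3) is a sampled counterpart for arbitrary weights. For $\lambda=0$ and constant $\gamma$, identity (8) is the decomposition into a weighted norm and a Dirichlet form used by Ollivier (2018) and by Liu and Olshevsky (2021). The latter also treat constant $\lambda$.

The key-matrix method is that of Sutton et al. (2016), and the closest general result is the convergence theorem for their emphatic TD (Yu, 2015). On-policy, with interest $1-\gamma$, a follow-on trace started at $1$ stays at $1$, so the emphasis is exactly $1-\gamma\lambda$. Yu's theorem thus gives the almost sure convergence in Proposition 1 for irreducible chains and regularly decreasing step sizes of order $1/t$. She also identifies the spanning criterion in condition 3. Her proof handles the much harder off-policy case, through truncated traces, ergodic theory on a continuous space and an ODE argument.

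Anand and Precup (2021) analyze the closely related Preferential TD by row and column sums, followed by the theorem of Tsitsiklis and Van Roy. Appendix A.3 shows that our proof covers their algorithm as well.

We claim no new method in the convergence step. Correcting a Lyapunov function by the expected future noise is due to Kushner (see Kushner and Yin, 2003), and the passage from $L_t$ to $M_t$ is the argument of Robbins and Siegmund (1971). Liu et al. (2026) recently used a Poisson-corrected drift in the same spirit. Kara (2026) treats linear stochastic approximation under summable mixing, with only the Robbins–Monro conditions stated for the step sizes. That proof uses stopping times and a separate boundedness argument, neither of which is needed here.

**Future work.** Off-policy, importance ratios can push the trace coefficients above one, so that they are no longer probabilities. It would be interesting to know whether a weighted memory can simplify that analysis too.

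## References

- N. Anand and D. Precup. Preferential temporal difference learning. *ICML*, 2021.
- A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- V. Chelu, D. Borsa, D. Precup and H. van Hasselt. Selective credit assignment. arXiv:2202.09699, 2022.
- A. D. Kara. Reinforcement learning with function approximation for non-Markov processes. arXiv:2601.00151, 2026.
- H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2nd edition, 2003.
- R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.
- X. Liu, Z. Xie and S. Zhang. Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift. arXiv:2605.07104, 2026.
- Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
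- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- D. W. Stroock. *An Introduction to Markov Processes*. Springer, 2005.
- R. S. Sutton. TD models: Modeling the world at a mixture of time scales. *ICML*, 1995.
- R. S. Sutton, A. R. Mahmood and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17, 2016.
- J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5), 1997.
- D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
- H. Yu. On convergence of emphatic temporal-difference learning. *COLT*, 2015. Full version: arXiv:1506.02582.
- H. Yu, A. R. Mahmood and R. S. Sutton. On generalized Bellman equations and temporal-difference learning. *JMLR*, 19, 2018.

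## A Further proofs and derivations

The proof of Proposition 1 does not depend on this appendix.

### A.1 The spanning condition is necessary

Assume conditions 1 and 2, and suppose $u\ne0$ is orthogonal to $x(s)$ whenever $d(s)\omega(s)>0$. In the stationary chain the memory is almost surely overwritten at some time, and $y_t=0$ from then on. By stationarity, $y_t=0$ almost surely for every $t$. Hence

$$
u^\top A=\mathbb E[y_t(x_t-\gamma_{t+1}x_{t+1})^\top]=0,
$$

and $A$ is singular.

### A.2 Periodic chains

**Proposition 2.** *Proposition 1 remains true, with Cesàro limits in (2), if condition 1 is replaced by the requirement that $d$ is the unique stationary distribution of $P$ and that $\alpha_t$ is non-increasing.*

*Proof.* The pair $(s_*,s_*)$ is reachable from every pair. So $Q$ has a single closed class, and the left null space of $I-Q$ is spanned by its stationary distribution $\nu$. It follows that $f-\nu f=(I-Q)h$ for some $h$, and that the partial sums

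$$
\sum_{j<m}Q^j(f-\nu f)=h-Q^mh
$$

are bounded. The first two equalities in (5) still hold, so the Cesàro limits in (2) are given by $\nu f$.

Since $\alpha_t$ decreases to $0$, summation by parts shows that $\sum_{j\ge0}\alpha_{t+j}Q^j(f-\nu f)$ converges and is $O(\alpha_t)$. Thus the series defining the coefficients of $U_t$ converges uniformly, and is $O(\alpha_t)$. The stability step is unchanged, and the convergence step applies with $a_t=\alpha_t$. ∎

Periodicity and arbitrary step sizes cannot both be allowed. Let $S_t$ alternate between $0$ and $1$, with $S_0$ uniform, $x\equiv1$, $\gamma\equiv0$ and $R_{t+1}=S_t$. Then $\omega\equiv1$ and $w^*=1/2$. Take $\alpha_t=(t+2)^{-1}$ for even $t$ and $\alpha_t=(t+2)^{-2}$ for odd $t$, which satisfies condition 5. We obtain

$$
|w_{t+1}-S_0|\le(1-\alpha_t)\,|w_t-S_0|+(t+2)^{-2}.
$$

Hence $\limsup_t|w_t-S_0|\le\sum_{k\ge m}(k+2)^{-2}$ for every $m$, and $w_t\to S_0\ne w^*$.

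### A.3 A range of stable weightings

**Proposition 3.** *Proposition 1 remains true for every weighting with $\gamma(1-\lambda)\le\omega\le1-\gamma\lambda$ in each state. This includes Preferential TD, for which $\omega=1-\lambda$.*

*Proof.* Overwrite the memory with probability $\omega_t$, keep it with probability $\gamma_t\lambda_t$, and otherwise reset it to $\varnothing$. Then (4) holds. Since $\gamma(s_*)\lambda(s_*)<1$, the column of $Q^m$ at $(s_*,s_*)$ or at $(\varnothing,s_*)$ is positive, so (5) holds too.

Equation (6) is unchanged, and (7) becomes $\mathbb E[\omega_tv_t^2]=\mathbb E[(1-\gamma_t\lambda_t)y_{t-1}^2]$. Therefore

$$
2\,u^\top Au=\mathbb E\big[(\omega_t-\kappa_t)v_t^2+(1-\gamma_t)y_{t-1}^2+\kappa_t(v_t-y_{t-1})^2\big]\ge0 .
$$

Suppose this is zero. When $\gamma_t<1$, we get $y_{t-1}=0$ and then $\omega_tv_t^2=0$, so $y_t=0$. When $\gamma_t=1$, we have $\omega_t=\kappa_t=1-\lambda_t$, so there is no reset, and $v_t=y_{t-1}$ if $\omega_t>0$.

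In both cases $y_t=y_{t-1}$, and a visit to $s_*$ shows that the common value is $0$. Thus $v_t=0$ whenever $\omega_t>0$, and $u=0$ by condition 3. The convergence step is unchanged. ∎
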